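# On the Size of Problem-Tailored Scenario Trees for Stochastic Programs with Lipschitz Recourse Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keutchayan, Munger and Gendreau bounded the optimal-value error of a scenario tree by a weighted sum of integration errors, and proposed using this bound to tailor trees to the problem. We determine what tailoring can achieve in the worst case over problems, not necessarily concave, whose stage-$t$ recourse function is 1-Lipschitz in a state in $[0,1]^{D_t}$. The dimensions $D_t$ are nondecreasing and at most the number of past decision variables. For horizon $T$ and accuracy $\varepsilon$, with $\varepsilon/T$ small, the necessary and sufficient number of scenarios is $\prod_{t=1}^T (T/\varepsilon)^{2D_t/(D_t+2)}$, up to a dimension-dependent constant per stage. We also find the exact order, including logarithms, when the recourse functions are in addition Lipschitz in a random vector in $[0,1]^d$. The lower bound holds for every tree with positive weights and total mass at least $1/2$, even one built with complete knowledge of the instance. The upper bound is certified by the bound of Keutchayan et al. On these classes, no sharper error bound and no irregular structure can therefore reduce the worst-case size by more than a constant factor per stage.

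**Keywords.** Multistage stochastic programming, problem-driven scenario trees, lower bounds, discrepancy, entropy.

## 1 Introduction

A scenario tree replaces the random process of a multistage stochastic program by finitely many weighted paths. General-purpose constructions need many such paths. For a fixed horizon and accuracy $\varepsilon$, the analysis of Monte Carlo sampling by Shapiro [16] calls for about $\varepsilon^{-2}$ children per node. The quantization trees of Pflug and Pichler [13] use about $\varepsilon^{-d}$ children when each stage has $d$ random parameters. These numbers multiply over the stages.

Keutchayan, Munger and Gendreau [8] attribute this growth to trees that ignore the objective and constraints and that branch regularly. They bound the optimal-value error by a weighted sum of node integration errors of the recourse functions, and propose designing trees that make this sum small. The proposal is developed in Keutchayan et al. [9]. Henrion and Römisch [5] study problem-based scenario generation for linear two-stage programs.

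The lower bounds known to us do not say how far this approach can go. Reaiche [15] proves a multistage lower bound, but only for sample average approximation. Classical lower bounds for deterministic integration rules, as in Bakhvalov [1], choose the integrand after the points. Javeed and Milz [6, Proposition 4.3] give a one-step problem that is hard for all rules, with the error measured uniformly over initial states. Our question is different. The problem is fixed first, and the tree has to reproduce just one number. Its designer may cancel errors between nodes, neglect decisions that will not be taken, and distribute the branches unevenly.

We answer this question in the worst case for recourse functions that are 1-Lipschitz in a state in $[0,1]^{D_t}$. We assume that $D_t$ is nondecreasing and at most the number of past decision variables, and we do not assume concavity. A finite parameter $d$ means that the recourse functions are also 1-Lipschitz in a random vector in $[0,1]^d$. The value $d=\infty$ means that no such regularity is assumed. For $0<\delta<1$, define

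$$
b_t(\delta)=\begin{cases}
\delta^{-2D_t/(D_t+2)} & \text{if } D_t\le d;\\[2pt]
\big(\delta^{-2}\log(1/\delta)\big)^{d/(d+2)} & \text{if } D_t>d.
\end{cases}
\tag{1}
$$

We prove that, for small $\varepsilon/T$, the worst-case number of scenarios in the best tailored tree lies between $c^T\prod_t b_t(\varepsilon/T)$ and $C^T\prod_t b_t(\varepsilon/T)$. The constants depend only on $D_T$ and $d$. Trees may have any structure and any positive weights of total mass at least $1/2$.

The upper bound combines [8] with known tools. We use the iterated partial colouring method of Matoušek [11], in the weighted form of Siegel [17], and stratified sampling as in Haber [4]. The exponent $2D/(D+2)$ already appears in the work of Phillips [14] on Lipschitz kernels.

The main contribution is the lower bound. We construct problems in which every policy has value zero, while on a small tree the optimizer collects a spurious revenue. The coarse position of its decisions selects one of many groups of integrands, and their fine position selects the most overestimated integrand in that group. Averaged over coarse positions, the revenue at a node is at least a multiple of an entropy deficit of its children. The chain rule for entropy then turns the sum over nodes into a bound on the number of scenarios. The estimates for random signs use a block argument of Montgomery-Smith [12] and random matrices in the spirit of Kashin [7].

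Section 2 defines the problems and the trees. Sections 3 and 4 prove the upper and lower bounds, and Section 4 ends with their consequences and limits. Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm, to which all Lipschitz constants refer. Logarithms are natural unless a base is shown.

### 2.1 Problem formulation

We use the framework of [8, Section 2.1]. Decisions $y_t\in\mathbb R^s$ are made at stages $t=0,\dots,T$. For $t\ge1$, a random vector $\boldsymbol\xi_t$ is observed before $y_t$ is chosen. The subscript $..t$ denotes a history up to stage $t$. The conditional support of $\boldsymbol\xi_t$ is $\Xi_t(\xi_{..t-1})$, the set of feasible decision histories is $Z_t(\xi_{..t})$, and the total revenue is $q(y;\xi)$. Conditional distributions are fixed at every history.

All problems satisfy the five standing conditions of [8]. In brief, the feasible sets are compact and given by finitely many constraints, and recourse is relatively complete. The revenue is jointly measurable, upper semicontinuous in $y$, and dominated by a function that is integrable conditionally on every history.

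The recourse functions are $Q_T(y_{..T-1};\xi)=\max_{y_T}q(y;\xi)$ and, for $t<T$,

$$
Q_t(y_{..t-1};\xi_{..t})=\max_{y_t}\ \mathbb E\big[Q_{t+1}(y_{..t};\boldsymbol\xi_{..t+1})\mid \boldsymbol\xi_{..t}=\xi_{..t}\big],
$$

with maxima taken over feasible decisions. The optimal value is $Q_0$.

### 2.2 Classes of problems

Fix $d\in\{1,2,\dots\}\cup\{\infty\}$ and integers

$$
1\le D_1\le\dots\le D_T,\qquad D_t\le st .
$$

The class $\mathcal P$ consists of the problems that satisfy the following conditions.

**Condition 1.** For every $t\ge1$ and every history $\xi_{..t-1}$, there are a map $\pi:Z_{t-1}(\xi_{..t-1})\to[0,1]^{D_t}$ and real functions $\rho$ and $V$ such that

$$
Q_t(y_{..t-1};\xi_{..t})=\rho(y_{..t-1})+V\big(\pi(y_{..t-1}),\xi_t\big)
\tag{2}
$$

for all feasible $y_{..t-1}$ and all $\xi_t\in\Xi_t(\xi_{..t-1})$. Each $V(\cdot,\xi_t)$ is 1-Lipschitz on the range of $\pi$.

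**Condition 2.** If $d<\infty$, then $\Xi_t(\xi_{..t-1})\subseteq[0,1]^d$ and each $V(z,\cdot)$ in (2) is 1-Lipschitz.

Here $\pi$ is the state and $\rho$ accounts for revenue already earned. For example, suppose that the decisions lie in fixed compact subsets of $[0,1]^s$ and that $q(\cdot;\xi)$ is 1-Lipschitz. Then Condition 1 holds with $D_t=st$ for any distribution, since maxima and expectations preserve Lipschitz constants.

The symbols $c,C,\delta_0$ denote positive constants that depend only on $D_T$ and $d$ and may change between occurrences. The functions $b_t$ in (1) are decreasing. For small $\delta$, multiplying $\delta$ by a constant changes $b_t(\delta)$ by at most a constant factor.

### 2.3 Scenario-tree formulation

A scenario tree $\mathcal T$ has a finite node set $\mathcal N$, root $n_0$ and stage-$t$ nodes $\mathcal N_t$. Its leaves, or scenarios, form $\mathcal N_T$. The children of $n$ form the set $C(n)$. Each child $m$ carries a weight $w^m>0$ and a point $\zeta^m$ of the conditional support given the history $\zeta^{..n}$. Siblings carry distinct points. We write $W^n$ for the product of the weights on the path to $n$, with $W^{n_0}=1$.

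The tree problem assigns a feasible decision $y^n$ to every node. Its optimal value and error are

$$
\widehat Q^{n_0}=\max_{(y^n)}\sum_{n\in\mathcal N_T}W^n q(y^{..n};\zeta^{..n}),
\qquad
\Delta(P,\mathcal T)=\widehat Q^{n_0}-Q_0 .
$$

A tree is *normalized* if the weights of every set of siblings sum to one. As in [8], we also allow other weights. We call a tree *admissible* if its mass $\mu=\sum_{n\in\mathcal N_T}W^n$ is at least $1/2$. This excludes only trees that lose more than half of a constant revenue.

**Remark 2.1.** Every tree can be normalized by replacing $W^n$ with $\mu^{-1}$ times the total weight of the leaves descending from $n$. This divides $\widehat Q^{n_0}$ by $\mu$.

For $n\in\mathcal N_{t-1}$, define

$$
\mathrm E^n=\sup_{y\in Z_{t-1}(\zeta^{..n})}\Big|\sum_{m\in C(n)}w^mQ_t(y;\zeta^{..m})-\mathbb E\big[Q_t(y;\boldsymbol\xi_{..t})\mid\boldsymbol\xi_{..t-1}=\zeta^{..n}\big]\Big| .
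$$

Corollary 4.5 of [8], applied to the recourse functions at all feasible decision histories, states that

$$
|\Delta(P,\mathcal T)|\le B(P,\mathcal T):=\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\,\mathrm E^n .
\tag{3}
$$

**Definition 2.2** (Tailored sizes)**.** *Let $N(P,\varepsilon)$ be the least number of scenarios in an admissible tree with $|\Delta(P,\mathcal T)|\le\varepsilon$. Let $N_B(P,\varepsilon)$ be the least number in an admissible tree with $B(P,\mathcal T)\le\varepsilon$.*

By (3), $N\le N_B$. A lower bound on $N$ applies to every method that outputs admissible trees, whatever its information, running time or use of randomness.

## 3 Upper bound on the size of tailored scenario trees

This section leads to Theorem 3.4, which constructs small trees with $B\le\varepsilon$. We need two integration rules. The first rests on a result of Lovett and Meka.

**Lemma 3.1** ([10, Theorem 4])**.** *Let $I$ be a finite set. Let $(v_j)$ be a countable family in $\mathbb R^I$, with thresholds $\lambda_j\ge0$ such that $\sum_j e^{-\lambda_j^2/16}\le|I|/16$. Then some $x\in[-1,1]^I$ has at least $|I|/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.*

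The cited theorem treats finite families and gives coordinates arbitrarily close to $\pm1$. The form above follows by compactness of the cube.

In the next two lemmas, $\nu$ is a probability measure on $\Xi$ and $Z\subseteq[0,1]^D$, with $D\le D_T$. The function $V:Z\times\Xi\to\mathbb R$ is 1-Lipschitz in its first argument and $\nu$-integrable in its second. We put

$$
e(\nu,\nu')=\sup_{z\in Z}\Big|\int V(z,\xi)\,(\nu-\nu')(d\xi)\Big| .
$$

**Lemma 3.2.** *For every integer $b\ge96$, some probability measure $\nu'$ supported on at most $b$ points of $\Xi$ satisfies $e(\nu,\nu')\le Cb^{-1/2-1/D}$.*

*Proof.* For $j\ge0$, partition $[0,1]^D$ into $2^{jD}$ dyadic cubes, with the partitions nested. Choose a representative in $Z$ for each cube that meets $Z$. Let $z_j$ represent the level-$j$ cube containing $z$. Then $\|z-z_j\|\le2^{-j}$ and $\|z_j-z_{j-1}\|\le2^{1-j}$. The pair $(z_j,z_{j-1})$ takes at most $2^{jD}$ values.

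The law of large numbers, applied to the representatives at a sufficiently fine level, gives finitely supported measures arbitrarily close to $\nu$ in $e$. We may therefore assume that $\nu$ consists of $M>b$ atoms $\xi_i$ with weights $w_i$.

Let $I$ index the $\lceil M/2\rceil$ lightest atoms, so that $w_i\le2/M$ on $I$. Let $J\ge0$ be the largest integer with $2^{JD}\le|I|/48$. Apply Lemma 3.1 to the following vectors:

- $(w_i)_{i\in I}$ and the vectors $(w_iV(z_J,\xi_i))_{i\in I}$, with threshold zero;
- for each $j>J$, the vectors $\big(w_i[V(z_j,\xi_i)-V(z_{j-1},\xi_i)]\big)_{i\in I}$, with threshold $\lambda_j=4\sqrt{(D+1)(j-J)}$.

Its hypothesis holds because

$$
1+2^{JD}+\sum_{j>J}2^{jD}e^{-(D+1)(j-J)}\le3\cdot2^{JD}\le|I|/16 .
$$

After replacing $x$ by $-x$ if necessary, at least $M/8$ coordinates equal $-1$. Replace $w_i$ by $w_i(1+x_i)$ for $i\in I$. The result is a probability measure $\nu''$ with at most $7M/8$ atoms.

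The vectors at level $j>J$ have Euclidean norm at most $2^{2-j}M^{-1/2}$. Telescoping along $z_J,z_{J+1},\dots$ gives

$$
e(\nu,\nu'')\le\sum_{j>J}\lambda_j2^{2-j}M^{-1/2}\le C2^{-J}M^{-1/2}\le CM^{-1/2-1/D}.
$$

Repeat this step until at most $b$ atoms remain. The successive values of $M$ exceed $b$ and decrease geometrically, so the errors sum to at most $Cb^{-1/2-1/D}$. □

**Lemma 3.3.** *Suppose also that $\Xi\subseteq[0,1]^d$ and that each $V(z,\cdot)$ is 1-Lipschitz. For every integer $l\ge2$, some probability measure $\nu'$ supported on at most $2l^d$ points of $\Xi$ satisfies $e(\nu,\nu')\le Cl^{-1-d/2}\sqrt{\log l}$.*

*Proof.* Partition $[0,1]^d$ into $L=l^d$ equal cubes. In each cube of mass $\nu_j>0$, draw $\lceil L\nu_j\rceil$ independent points from the conditional distribution, and divide the mass $\nu_j$ equally among them. This gives at most $2L$ points, each of weight at most $1/L$.

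For fixed $z$, the resulting estimate is unbiased, and each of its terms ranges over an interval of length at most $1/(lL)$. By Hoeffding's inequality, its error exceeds $\tau$ with probability at most $2\exp(-\tau^2l^2L)$.

Take a $1/(lL)$-net of $Z$ with at most $(lL)^D$ points, and set $\tau^2=\log(4(lL)^D)/(l^2L)$. With probability at least $1/2$, the error is at most $\tau$ on the whole net. In that case $e(\nu,\nu')\le\tau+2/(lL)$, which proves the claim. □

**Theorem 3.4.** *Let $0<\varepsilon/T\le\delta_0$. Every $P\in\mathcal P$ has a normalized tree with $B(P,\mathcal T)\le\varepsilon$ in which each stage-$(t-1)$ node has at most $Cb_t(\varepsilon/T)$ children.*

*Proof.* Put $\delta=\varepsilon/T$ and build the tree forward from the root. At $n\in\mathcal N_{t-1}$, let $\nu$ be the conditional distribution of $\boldsymbol\xi_t$ and take $V$ from (2).

If $D_t\le d$, use Lemma 3.2 with $b=\lceil C'b_t(\delta)\rceil$. Otherwise, use Lemma 3.3 with $l=\lceil C'b_t(\delta)^{1/d}\rceil$, noting that $l\le1/\delta$ for small $\delta$. For a large enough constant $C'$, both choices give $e(\nu,\nu')\le\delta$ with at most $Cb_t(\delta)$ atoms. These atoms become the children of $n$.

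Their weights sum to one, so the term $\rho$ is integrated exactly and $\mathrm E^n\le\delta$. The absolute weights sum to one at each stage. Hence $B\le T\delta=\varepsilon$. □

## 4 Lower bound on the size of tailored scenario trees

Our goal is Theorem 4.4, a lower bound on the actual error of every admissible tree. We first relate sums of random signs to entropy, and then build the hard problems. We assume $d<\infty$ until the end of the proof of that theorem.

For a probability vector $p$, let $H(p)=-\sum_jp_j\log p_j$. If $p$ has $L$ coordinates, let $u=(1/L,\dots,1/L)$ and define the *entropy deficit*

$$
\Lambda(p)=\log L-H(p)\ge0 .
$$

**Lemma 4.1.** *Let $r$ be an integer with $1\le r\le\sqrt L$, and let $A$ be uniform on $\{-1,1\}^L$. For every probability vector $p\in\mathbb R^L$,*

$$
\mathbb P\Big(\langle A,p-u\rangle\ge\tfrac1{16}\sqrt{r/L}\,\Lambda(p)\Big)\ge11^{-r}.
$$

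*Proof.* Put $v=p-u$ and order its coordinates so that $|v_1|\ge|v_2|\ge\cdots$, with $v_j=0$ for $j>L$. For $i=1,\dots,r$, define

$$
X_i=\sum_{k\ge0}A_{i+kr}v_{i+kr},\qquad \sigma_i^2=\sum_{k\ge0}v_{i+kr}^2,\qquad S=\sum_{i=1}^r\sigma_i .
$$

The variables $X_i$ are independent and symmetric, and $\mathbb EX_i^4\le3\sigma_i^4$. The Paley–Zygmund inequality gives $\mathbb P(X_i\ge\sigma_i/2)\ge3/32>1/11$. Thus $\langle A,v\rangle\ge S/2$ with probability at least $11^{-r}$.

It remains to bound $S$ from below. Write $v=v'+v''$, where $v'$ keeps the first $r$ coordinates. Since $\sigma_i\ge|v_i|$, we have $S\ge\|v'\|_1$. Also, $v_{i+kr}^2$ is at least the average of $v_j^2$ over $(k+1)r<j\le(k+2)r$. Hence $\sigma_i^2\ge\|v''\|_2^2/r$ and $S\ge\sqrt r\,\|v''\|_2$.

Jensen's inequality and $\|u\|_{4/3}=L^{-1/4}$ give

$$
\Lambda(p)=3\sum_jp_j\log\big((Lp_j)^{1/3}\big)\le4\log\big(L^{1/4}\|p\|_{4/3}\big)\le4L^{1/4}\|v\|_{4/3}.
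$$

By the triangle and Hölder inequalities, $\|v\|_{4/3}\le\|v'\|_1+L^{1/4}\|v''\|_2$. Using $r\le\sqrt L$, we obtain

$$
\Lambda(p)\le4S\big(L^{1/4}+\sqrt{L/r}\big)\le8S\sqrt{L/r}. \qquad\square
$$

The next lemma fixes the signs before $p$ is known. This is what allows the problem to be chosen before the tree.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $r,L,R$ be integers with $1\le r\le\sqrt L$ and $R\ge C_0rL$, and put $K=11^r$. There exist vectors $A_{i,a}\in\{-1,1\}^L$, for $i\le R$ and $a\le K$, such that every probability vector $p$ satisfies*

$$
\max_{a\le K}\langle A_{i,a},p-u\rangle\ge\tfrac1{16}\sqrt{r/L}\,\Lambda(p)
\tag{4}
$$

*for at least $R/2$ indices $i$.*

*Proof.* Draw all signs independently and uniformly, and regard the groups $(A_{i,1},\dots,A_{i,K})$ as $R$ independent observations. For fixed $p$, Lemma 4.1 shows that a group satisfies (4) with probability at least $1-(1-1/K)^K>5/8$.

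The set of groups satisfying (4) is determined by the intersection of a half-space with $RK$ points of $\mathbb R^L$. Half-spaces have Vapnik–Chervonenkis dimension $L+1$. By Sauer's lemma, at most $\Pi=(eRK/(L+1))^{L+1}$ such sets occur as $p$ varies.

The Vapnik–Chervonenkis inequality [3, Theorem 12.5] bounds by $8\Pi e^{-R\eta^2/32}$ the probability that, for some $p$, the observed frequency of (4) differs from its probability by more than $\eta$. Take $\eta=1/8$ and put $x=R/(L+1)\ge C_0r/2$. The bound is at most

$$
\big(8e\,11^r\,x\,e^{-x/2048}\big)^{L+1},
$$

which is less than one if $C_0$ is large enough. □

We now choose the scales of the construction.

**Lemma 4.3.** *For $0<\delta\le\delta_0$, there are integers $k_t,r_t\ge1$ and $l_t\ge2$, and numbers $h_t>0$, with the following properties. Writing $L_t=l_t^d$, $R_t=k_t^{D_t}$ and $K_t=11^{r_t}$, we have for all $t$:*

*(i) $k_1\ge\dots\ge k_T$;*

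*(ii) $r_t\le\sqrt{L_t}$ and $R_t\ge C_0r_tL_t$;*

*(iii) $32h_tk_tK_t\le1$ and $2dh_tl_t\le1$;*

*(iv) $h_t\sqrt{r_t/L_t}\ge c\delta$ and $L_t\ge cb_t(\delta)$.*

*Proof.* If $D_t\le d$, take

$$
r_t=1,\qquad k_t=\big\lceil\delta^{-2/(D_t+2)}\big\rceil,\qquad l_t=\big\lfloor(R_t/C_0)^{1/d}\big\rfloor,\qquad h_t=\frac1{352\,d\,k_t}.
$$

For small $\delta$, we have $2\le l_t\le k_t$ and $2^{-d}R_t/C_0\le L_t\le R_t/C_0$. Moreover, $h_t/\sqrt{L_t}\ge ck_t^{-1-D_t/2}\ge c\delta$. This proves (ii)–(iv).

If $D_t>d$, put $\theta=1/(2d+2)$ and take

$$
l_t=\big\lceil b_t(\delta)^{1/d}\big\rceil,\qquad k_t=\big\lceil l_t^{1-\theta}\big\rceil,\qquad r_t=\lfloor\theta\log_{11}l_t\rfloor,\qquad h_t=\frac1{64\,d\,l_t}.
$$

Then $k_tK_t\le2l_t$, which gives (iii). For small $\delta$, the integer $r_t$ is of order $\log(1/\delta)$, while $R_t\ge k_t^{d+1}\ge L_t\sqrt{l_t}$. This gives (ii). Property (iv) follows because $l_t^{d+2}$ is of order $\delta^{-2}\log(1/\delta)$.

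The stages with $D_t\le d$ come first. Their values $k_t$ are nonincreasing and at least $\delta^{-2/(d+2)}$. The remaining stages share a value $k_t=o(\delta^{-2/(d+2)})$. This proves (i). □

### The hard problems

Fix $\delta$ and a stage $t$, and drop the index $t$ from the parameters of Lemma 4.3. Take the signs $A_{i,a}$ from Lemma 4.2.

For $\xi\in[0,1]^d$, let $\phi(\xi)\in\mathbb R^L$ be the vector of periodic multilinear hat functions

$$
\phi_j(\xi)=\prod_{\kappa=1}^d\big(1-l\,\operatorname{dist}(\xi_\kappa-j_\kappa/l,\mathbb Z)\big)_+,\qquad j\in\{0,\dots,l-1\}^d .
$$

It is a probability vector with at most $2^d$ nonzero coordinates, and its integral over $[0,1]^d$ is $u$. For any sign vector $A$, the function $\langle A,\phi(\cdot)\rangle$ interpolates values $\pm1$ on a grid of mesh $1/l$, so it is $2dl$-Lipschitz.

Divide the state cube $[0,1]^{D_t}$ into $R$ cubes of side $1/k$, with centres $o_1,\dots,o_R$. Divide $[0,1/(8k)]$ into $K$ equal intervals. Let $\chi_a$ be the symmetric tent of height one on the $a$-th interval, equal to zero on the others, and extend it to $\mathbb R$ with period $1/(8k)$. Writing $z_*$ for the last coordinate of $z$, set

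$$
g_{i,a}(z)=\min\big\{(2-4k\|z-o_i\|)_+,\ \chi_a(z_*)\big\}.
$$

These functions take values in $[0,1]$, are $16kK$-Lipschitz, and vanish on the boundary of the state cube. At most one of them is nonzero at any point. Define

$$
f_t(z,\xi)=h\sum_{i,a}g_{i,a}(z)\,\langle A_{i,a},\phi(\xi)-u\rangle .
\tag{5}
$$

The inner products have absolute value at most two. A segment joining points at which two different functions $g_{i,a}$ are positive contains a point where all of them vanish. Hence $f_t$ is $32hkK$-Lipschitz in $z$ and $2dhl$-Lipschitz in $\xi$. Both constants are at most one by Lemma 4.3(iii).

The problem $P_\delta$ has decisions $y_t\in[0,1]^s$, independent uniform random vectors $\boldsymbol\xi_t\in[0,1]^d$, and revenue

$$
q(y;\xi)=\sum_{t=1}^Tf_t\big(\pi_t(y_{..t-1}),\xi_t\big).
$$

Here $\pi_t$ keeps the last $D_t$ coordinates of $(y_0,\dots,y_{t-1})$. The revenue is bounded and continuous, so the standing conditions hold. Since $f_t(z,\cdot)$ has mean zero for every $z$, backward induction gives

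$$
Q_0=0,\qquad Q_t(y_{..t-1};\xi_{..t})=\sum_{j=1}^tf_j\big(\pi_j(y_{..j-1}),\xi_j\big).
$$

Thus (2) holds with $V=f_t$, and $P_\delta\in\mathcal P$.

**Theorem 4.4.** *There are constants $c_1,c_2\in(0,1]$, depending only on $D_T$ and $d$, with the following property. For $0<\delta\le\delta_0$, every admissible tree with $N$ scenarios satisfies*

$$
\Delta(P_\delta,\mathcal T)\ \ge\ c_1\delta\,\Big(\sum_{t=1}^T\log\big(c_2b_t(\delta)\big)-\log N\Big)_+ .
\tag{6}
$$

*Proof.* Since $Q_0=0$, Remark 2.1 reduces the claim to normalized trees, at the cost of a factor two. For $n\in\mathcal N_{t-1}$, use the stage-$t$ objects to define

$$
p^n=\sum_{m\in C(n)}w^m\phi(\zeta^m),\qquad
G^n(z)=\sum_{m\in C(n)}w^mf_t(z,\zeta^m)=h_t\sum_{i,a}g_{i,a}(z)\langle A_{i,a},p^n-u\rangle .
$$

An assignment of decisions to the nodes has value

$$
\sum_{t=1}^T\sum_{n\in\mathcal N_{t-1}}W^n\,G^n\big(\pi_t(y^{..n})\big).
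\tag{7}
$$

*Step 1: assignments with no negative term.* Fix a reference sequence $U=(U_0,\dots,U_{T-1})\in[0,1)^{sT}$. We assign decisions forward from the root. At $n\in\mathcal N_{t-1}$, the first $s-1$ coordinates of $y^n$ are those of $U_{t-1}$. The last coordinate of $U_{t-1}$ lies in an interval $[j/(8k_t),(j+1)/(8k_t))$ with $j$ an integer. Choose the last coordinate of $y^n$ in the closure of this interval so as to maximize $G^n(\pi_t(y^{..n}))$, given the decisions at the ancestors. Decisions at the leaves are arbitrary.

All the functions $\chi_a$ vanish at the endpoints of the interval. Therefore every term of (7) is nonnegative for this assignment.

*Step 2: the gain at one node.* For $j\le t$, the decision at stage $j-1$ is within $1/(8k_j)\le1/(8k_t)$ of $U_{j-1}$, by Lemma 4.3(i). Hence every choice available at $n\in\mathcal N_{t-1}$ satisfies

$$
\|\pi_t(y^{..n})-\pi_t(U_{..t-1})\|\le\frac1{8k_t}.
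$$

Let $\Omega^n$ be the set of $U$ for which $\|\pi_t(U_{..t-1})-o_i\|\le1/(8k_t)$ for some index $i$ satisfying (4) with $p=p^n$. The vector $p^n$ does not depend on $U$. By Lemma 4.2, the volume of $\Omega^n$ is at least

$$
\frac{R_t}2\,(4k_t)^{-D_t}=\frac{4^{-D_t}}2 .
$$

Suppose that $U\in\Omega^n$, with corresponding index $i$. Every state $z$ available at $n$ is within $1/(4k_t)$ of $o_i$, so $g_{i,a}(z)=\chi_a(z_*)$ for all $a$. The available interval is a full period and contains a peak of every $\chi_a$. At such a peak, $g_{i,a}(z)=1$ and all other terms of $G^n(z)$ vanish. By (4) and Lemma 4.3(iv), the chosen decision therefore satisfies

$$
G^n\big(\pi_t(y^{..n})\big)\ge h_t\max_a\langle A_{i,a},p^n-u\rangle\ge c\delta\,\Lambda(p^n).
$$

Together with Step 1, this shows that every $U$ satisfies

$$
\widehat Q^{n_0}\ge c\delta\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\Lambda(p^n)\,\mathbf 1\{U\in\Omega^n\}.
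$$

Integrating over $U$ gives

$$
\widehat Q^{n_0}\ge c\delta\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\Lambda(p^n)\ge0 .
\tag{8}
$$

*Step 3: summing the entropies.* Let $H^n$ be the entropy of $(w^m)_{m\in C(n)}$. Choose a child $m$ with probability $w^m$, and then an index $j$ with probability $\phi_j(\zeta^m)$. The index has distribution $p^n$ and takes at most $2^d$ values given $m$. Thus $H(p^n)\le H^n+d\log2$.

The chain rule for entropy, applied to a random path from the root, gives

$$
\sum_{n\in\mathcal N\setminus\mathcal N_T}W^nH^n=H\big((W^n)_{n\in\mathcal N_T}\big)\le\log N .
$$

Since the absolute weights sum to one at each stage,

$$
\sum_{n\in\mathcal N\setminus\mathcal N_T}W^n\Lambda(p^n)\ge\sum_{t=1}^T\log(2^{-d}L_t)-\log N .
$$

Substituting this into (8) and using $L_t\ge cb_t(\delta)$ proves (6). □

### Consequences and limits

We again allow $d=\infty$.

**Corollary 4.5.** *For $0<\varepsilon/T\le\delta_0$,*

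$$
c^T\prod_{t=1}^Tb_t(\varepsilon/T)\ \le\ \sup_{P\in\mathcal P}N(P,\varepsilon)\ \le\ \sup_{P\in\mathcal P}N_B(P,\varepsilon)\ \le\ C^T\prod_{t=1}^Tb_t(\varepsilon/T).
\tag{9}
$$

*Proof.* The last two inequalities follow from (3) and Theorem 3.4. For the first, suppose that $d<\infty$ and take $\delta=\varepsilon/(c_1T)$. By (6), an admissible tree with error at most $\varepsilon$ on $P_\delta$ has

$$
N\ge(c_2/e)^T\prod_tb_t(\delta)\ge c^T\prod_tb_t(\varepsilon/T).
$$

The class with $d=\infty$ contains the class with $d=D_T$, and the two have the same functions $b_t$. □

Three special cases show what (9) means.

1. If $D_t=D\le\min\{s,d\}$ for all $t$, the worst-case value of $N^{1/T}$ is of order $(T/\varepsilon)^{2D/(D+2)}$, uniformly in $T$. Even with scalar decisions, states and random parameters, $(cT/\varepsilon)^{2T/3}$ scenarios can be necessary.
2. If $D_t=st$ and $d=\infty$, then for fixed $s$ and $T$ the worst-case size is of order $\varepsilon^{-\alpha}$, where
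$$
\alpha=2T-\sum_{t=1}^T\frac4{st+2}\ \ge\ 2T-\frac4s(1+\log T).
$$
Complete knowledge of the problem lowers the Monte Carlo exponent $2T$, but only by an amount logarithmic in $T$.
3. At stages with $D_t>d$, the optimal order of branching is that of the stratified sample in Lemma 3.3, whose sampling scheme does not use the revenue.

The hard problem above depends on the accuracy. This dependence can be removed at a logarithmic cost.

**Corollary 4.6.** *There is a single problem $P_*\in\mathcal P$ such that, whenever $0<\eta=\varepsilon/T\le\delta_0$,*

$$
N(P_*,\varepsilon)\ge c^T\prod_{t=1}^Tb_t\big(\eta\log^2(1/\eta)\big).
$$

*Proof.* As before, we may assume $d<\infty$. For all sufficiently large $i$, let $f_t^{(i)}$ be the function (5) for $\delta_i=2^{-i}$. Let $I_i=[1/(i+1),1/i]$, and let $\tau_i$ be the increasing affine map from $I_i$ onto $[0,1]$, applied coordinatewise. Define

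$$
F_t(z,\xi)=|I_i|\,f_t^{(i)}(\tau_i(z),\xi)\qquad\text{for } z\in I_i^{D_t},
$$

and set $F_t=0$ elsewhere. The cubes have disjoint interiors, and each piece vanishes on the boundary of its cube. Hence $F_t$ is 1-Lipschitz in each argument. It also has mean zero in $\xi$.

Let $P_*\in\mathcal P$ be the problem with $F_t$ in place of $f_t$. Its optimal value is zero. Restricting all decisions to $I_i^s$ gives

$$
\Delta(P_*,\mathcal T)\ge|I_i|\,\Delta(P_{\delta_i},\mathcal T).
$$

Choose the largest $i$ with $c_1|I_i|\delta_i\ge\eta$. By (6), an error of at most $\varepsilon$ requires $N\ge(c_2/e)^T\prod_tb_t(\delta_i)$. Finally, $i\le\log_2(1/\eta)$, and maximality gives $\delta_i\le2(i+1)(i+2)\eta/c_1\le C\eta\log^2(1/\eta)$. □

**Remark 4.7** (First-stage decisions)**.** The same worst-case order of size is necessary and sufficient for the tree to return an $\varepsilon$-optimal first-stage decision.

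For sufficiency, apply (3) with $y_0$ fixed. Every first-stage decision is evaluated to within $B$, so an optimal one for the tree is $2B$-optimal.

For necessity, add to $P_\delta$ an isolated first-stage decision whose total revenue is the constant $2\varepsilon$. The problem remains in $\mathcal P$, with $\pi=0$ and $\rho=2\varepsilon$ after this decision. No other first-stage decision is $\varepsilon$-optimal. By Remark 2.1 we may normalize the tree, which then selects this decision only if $\Delta(P_\delta,\mathcal T)\le2\varepsilon$. Now use (6) with $\delta=2\varepsilon/(c_1T)$.

**Remark 4.8** (Concave problems)**.** The hard problems are not concave, and no comparable lower bound holds for smooth concave problems on a cube. The reason is a standard Carathéodory argument, similar to the one behind the martingale Tchakaloff theorem of Beiglböck and Nutz [2].

Let the feasible sets be $[0,1]^s$. Suppose that $q$ is concave and continuously differentiable in $y$, with bounded values and gradients. Let $y^*$ be an optimal policy and put $\Gamma_t=\nabla_{y_t}q(y^*;\boldsymbol\xi)$. Almost surely,

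$$
\big\langle\mathbb E[\Gamma_t\mid\boldsymbol\xi_{..t}],\,y-y_t^*\big\rangle\le0\qquad\text{for all } y\in[0,1]^s .
$$

At each stage-$(t-1)$ node, Carathéodory's theorem gives at most $st+2$ children, with weights summing to one, that reproduce the conditional mean of

$$
\mathbb E\big[(q(y^*;\boldsymbol\xi),\Gamma_0,\dots,\Gamma_{t-1})\mid\boldsymbol\xi_{..t}\big]\in\mathbb R^{st+1}.
$$

The children can be chosen in any set of conditional probability one. We choose them so that the optimality inequalities hold at them and almost surely after them. Then $y^*$ has value $Q_0$ on the tree and satisfies its first-order conditions, so it is optimal there by concavity. Thus $\prod_{t=1}^T(st+2)$ scenarios give zero error, although this construction needs the solution.

## 5 Conclusion

For the Lipschitz classes of Section 2.2 and small $\varepsilon/T$, Corollary 4.5 gives the worst-case size of the best problem-tailored scenario tree, up to a constant factor per stage. Tailoring does improve on the Monte Carlo exponent, without any regularity in the random parameters. The improvement at each stage shrinks as the state dimension grows, and the growth of the size with the horizon remains.

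The bound of Keutchayan et al. already certifies this optimal order, with limits on the branching that depend only on the stage. Replacing the bound by the exact error, choosing irregular structures and using admissible unnormalized weights can together save at most a constant factor per stage in the worst case.

These results concern the existence of small trees. The construction in Theorem 3.4 uses the recourse functions and is not claimed to be efficient. The lower bound does not apply to methods that share information between histories, such as stochastic dual dynamic programming [18]. We have not determined the optimal size for smooth nonconcave revenues, where maximization can still create kinks in the recourse functions.
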